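# How Many Confounders Can Mediation Analysis Tolerate? Minimax Rates under Three Independent Confounding Pathways

Claude

*Autonomous unpublished manuscript*

## Abstract

Mediation analysis must control confounding along three pathways. Kim and Kim [2026] pool the three confounder sets and obtain consistent natural effects from consistent regression estimates. We ask how large these sets can become before every method fails. We consider a binary exposure and mediator and a bounded outcome, under positivity. Each pathway has its own confounder, the three confounders are independent and uniform on $d\le N$ levels, and the regressions are otherwise arbitrary. We prove that the minimax risk from $N$ observations, for both the natural direct and the natural indirect effect, is

$$N^{-1/2}+\min\{d/N,\;d^3/N^{5/2}\}$$

up to logarithmic factors. The rate changes regime at $d=N^{2/3}$ and again at $d=N^{3/4}$. Roughly $d$ observations therefore suffice for consistency, although each regression needs order $d^2$, and a guarantee based only on the pooled set needs $d^{3-o(1)}$. Under a signal condition, the same rate holds when the confounders must be selected from $P$ independent fair binary candidates, provided $d\log P\le cN/\log^5N$.

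## 1 Introduction

An observational mediation study has to adjust for common causes of the exposure and the mediator ($A$–$M$), of the mediator and the outcome ($M$–$Y$), and of the exposure and the outcome ($A$–$Y$). Kim and Kim [2026] select one adjustment set for all three pathways by giving three Bayesian forests a shared sparsity prior. Their Theorem 6.3 deduces consistency of the natural effects from contraction of the regression functions. The number of candidate covariates may grow in their theory, but the true adjustment set stays fixed.

How far can such a guarantee be extended when the adjustment set grows? Suppose that each pathway has $s$ binary confounders, giving $d=2^s$ levels. The pooled set then has $d^3$ strata. Each regression involves two of the three groups, so it has $d^2$ cells. One might expect one of these two numbers to determine the necessary sample size. For independent uniform confounders, neither does. We make three contributions in this setting, with binary $A$ and $M$, bounded $Y$, and positivity.

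(*A lower bound*). Theorem 5.1 limits the accuracy of every procedure, including an oracle that knows the three groups. In particular, root-$N$ estimation is impossible with $(2+\epsilon)\log_2N$ binary confounders in total.

(*A matching estimator*). Theorem 5.2 attains this bound up to logarithmic factors when the groups are known. It gives root-$N$ estimation with $(2-\epsilon)\log_2N$ confounders and a polynomial rate with $(3-\epsilon)\log_2N$. Regression estimation already fails beyond $1.5\log_2N$.

(*Confounder selection*). Corollary 5.3 shows that, under a signal condition and a bound on $\log P$, the rate is unchanged when the groups are unknown.

**Related work** The closest result is that of Zeng et al. [2024]. For the average treatment effect with $D$ unstructured strata of unknown probabilities, they prove a lower bound of order $N^{-1/2}+D/(N\log N)$. Tan and Syrgkanis [2026] report a matching estimator. In that model consistency requires $D=o(N\log N)$, whereas the three-pathway structure permits almost $N^3$ strata.

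Multiply robust mediation estimators [Tchetgen Tchetgen and Shpitser, 2012] need some regressions to be estimated consistently. Pearl [2014] uses pathway-specific adjustment for identification, and Rotnitzky and Smucler [2020] use graphical structure to reduce asymptotic variance. Abadie et al. [2024] estimate propensities by matrix completion in latent factor models. We make no rank assumption.

Our bias correction follows the idea of higher-order influence functions [Robins et al., 2008]. Our pilot estimator is a multiscale version of the minimum-distance method of Yatracos [1985]. The lower bound uses the comparison with erasure channels developed by Polyanskiy and Wu [2020] and Abbe and Boix-Adserà [2020]. We apply it to two hidden coordinates at a time and reassemble the results by a Fourier expansion.

## 2 Notation and estimands

We observe $N$ independent copies of $(X,A,M,Y)$, with $A,M\in\{0,1\}$ and $Y\in[-1,1]$. Write

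$$\pi_a=\Pr(A=a\mid X),\quad p_{am}=\Pr(M=m\mid A=a,X),\quad y_{am}=\mathbb E(Y\mid A=a,M=m,X).$$

Under sequential ignorability [Imai et al., 2010], $\mathbb E\,Y(a,M(a'))$ equals

$$\theta(a,a')=\sum_m\mathbb E\{y_{am}(X)\,p_{a'm}(X)\}.\tag{1}$$

The natural direct effect is $\delta=\theta(1,0)-\theta(0,0)$, and the natural indirect effect is $\zeta=\theta(1,1)-\theta(1,0)$. For $\Psi\in\{\delta,\zeta\}$ and a class of distributions $\mathcal P$, define

$$R_N(\mathcal P)=\inf_{\hat\Psi}\sup_{\mathcal P}\mathbb E|\hat\Psi-\Psi|.$$

Every statement about $R_N$ holds for each effect separately.

Fix a positivity constant $\omega\in(0,1/8]$. Positive constants $c$ and $C$ depend at most on $\omega$. We assume that $N$ is sufficiently large and put $\ell=\log N$. Truncation of $x$ to $[-b,b]$ is written $[x]_b$. For $d\times d$ matrices, $\langle f,g\rangle$ and $\|f\|_k$ refer to the uniform probability measure on entries, and $\|f\|_{\rm op}$ is the usual spectral norm. Products, powers and ratios are entrywise.

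## 3 A three-pathway confounding model

**Definition 3.1 (Three-Pathway Model).** The class $\mathcal P_d$ consists of the distributions under which $X=(U,V,W)$ is uniform on $\{1,\dots,d\}^3$, all $\pi_a$ and $p_{am}$ are at least $\omega$, and

$$\pi_a=\pi_a(U,W),\qquad p_{am}=p_{am}(U,V),\qquad y_{am}=y_{am}(V,W).$$

The pooled class $\mathcal P_d^{\rm pool}$ instead allows all three functions to depend on all of $X$.

Thus $U$, $V$ and $W$ confound the $A$–$M$, $M$–$Y$ and $A$–$Y$ relations. This is the structure in Figure 1 of Kim and Kim [2026], with each backdoor chain represented by one variable. Further independent covariates that affect only one of $A$, $M$ and $Y$ can be averaged out without changing the model or the effects.

**Proposition 3.2 (Cost of Regression and of Pooling).** *(a) If $N\le d^2/2$, each of $\pi_a$, $p_{am}$ and $y_{am}$ has minimax $L_2$ risk at least $c$ over $\mathcal P_d$. (b) For each $\epsilon>0$ there is $c_\epsilon>0$ such that $R_N(\mathcal P_d^{\rm pool})\ge c_\epsilon$ whenever $N\le d^{3-\epsilon}$ and $d$ is large.*

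Appendix A gives the proof. Part (b) is a standard moment-matching argument, as in Zeng et al. [2024].

## 4 Estimation without the regressions

### 4.1 Reduction to a matrix product

Replace $Y$ by a Bernoulli variable with mean $(1+Y)/2$. This replaces $\theta$ by $(1+\theta)/2$. Fix $a,a',m$, and abbreviate $\pi=\pi_a$ and $p=p_{am}$. Put

$$(f\circ g)(v,w)=\frac1d\sum_uf(u,v)g(u,w),\qquad q=p\circ\pi,$$

$$t(v,w)=q(v,w)\,y_{am}(v,w)\,\frac1d\sum_up_{a'm}(u,v).$$

Here $q(v,w)=\Pr(A=a,M=m\mid V=v,W=w)\ge\omega^2$, and the $m$th term of (1) is $\psi=\langle t,1/q\rangle$. The key fact is that $q$ can be estimated even when its two factors cannot.

A *Poisson copy* of $f\in[0,1]^{d\times d}$ at intensity $n$ is a matrix $\tilde f$ with independent entries distributed as $\nu\,\mathrm{Poisson}(f/\nu)$, where $\nu=d^2/n$. Its entries are unbiased and have variance at most $\nu$. When $d\ell/N$ is small, Lemma C.1 extracts independent copies of $\pi$, $p$ and $t$ from the data, with $n$ of order $N$.

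### 4.2 Bias-corrected weighting

Let $\hat q$ be the pilot estimator of Lemma C.2. Using fresh copies, form $\tilde q_i=\tilde p_i\circ\tilde\pi_i$ for $i=1,2$. For $k=1,2$, set

$$\hat\psi_k=\sum_{j=0}^k\Big\langle\tilde t,\ \hat q^{-j-1}\prod_{i=1}^j(\hat q-\tilde q_i)\Big\rangle.\tag{2}$$

We truncate the result to $[0,1]$ and combine the terms of (1). The second correction reduces bias but increases variance, so the better choice of $k$ depends on $d$ and $N$.

## 5 Theoretical properties

**Theorem 5.1 (Minimax Lower Bound).** *For $2\le d\le N$,*

$$R_N(\mathcal P_d)\ \ge\ c\left[\frac1{\sqrt N}+\frac1{\ell^2}\min\left\{\frac dN,\frac{d^3}{N^{5/2}}\right\}\right].$$

*Proof.* See Appendix B. □

The hard instances satisfy $\mathbb E(M\mid A,X)=\mu(U,V)+A/2$ and $\mathbb E(Y\mid A,M,X)=\tau(V,W)(A-M)$. The bound therefore persists under the varying-coefficient mean structure of Kim and Kim [2026, Eqs. (4)–(5)], even if the effect of $A$ on $M$ is constant and known.

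**Theorem 5.2 (Matching Upper Bound).** *For $2\le d\le N$,*

$$R_N(\mathcal P_d)\ \le\ C\left[\frac1{\sqrt N}+\min\left\{\frac{d\ell}N,\ \frac{d^3}{N^{5/2}}+\Big(\frac{d\ell}N\Big)^{3/2}\right\}\right].$$

*Proof.* See Appendix C. □

For the selection problem, let $X$ be uniform on $\{0,1\}^P$. Let $U,V,W$ be unknown disjoint blocks of $s$ coordinates each, with $s$ known and $d=2^s$. Impose the restrictions of Definition 3.1 on the regressions given $X$. We add a signal condition analogous to Assumption C of Kim and Kim [2026]: for each coordinate in $(U,W)$, the squared $L_2$ distance from $\pi_1$ to the functions not involving that coordinate is at least $\ell^{-2}$. We require the same of $p_{01}$ for each coordinate in $(U,V)$. Call the resulting class $\mathcal P^{\rm sel}_{d,P}$.

**Corollary 5.3 (Unknown Confounders).** *If $d\ell^5\log P\le cN$, the three blocks can be recovered with probability at least $1-1/N$, uniformly over $\mathcal P^{\rm sel}_{d,P}$. Under the same condition, both bounds above hold for $R_N(\mathcal P^{\rm sel}_{d,P})$.*

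*Proof.* See Appendix D. □

**Remark 5.4.** The quantity $(d/N)^{3/2}$ is the geometric mean of $N^{-1/2}$ and $d^3/N^{5/2}$. Hence the two theorems agree up to logarithmic factors and give three regimes.

| Levels per pathway | Total binary confounders, $3s$ | Risk, up to logarithms |
|---|---|---|
| $d\le N^{2/3}$ | up to $2\log_2N$ | $N^{-1/2}$ |
| $N^{2/3}\le d\le N^{3/4}$ | $2\log_2N$ to $2.25\log_2N$ | $d^3/N^{5/2}$ |
| $N^{3/4}\le d\le N$ | $2.25\log_2N$ to $3\log_2N$ | $d/N$ |

For $d\le N^{2/3}/\ell$ the risk is of exact order $N^{-1/2}$. For $d>N$, monotonicity in the sample size gives $R_N\ge R_d\ge c/\log^2d$.

## 6 Limitations and future directions

The upper bound uses independent, uniformly distributed confounders and a binary mediator. The lower bound passes to every larger class, but may not be sharp there. Kim and Kim [2026] work with smooth regressions and Gaussian errors, so our results concern a discrete counterpart of their model with a growing adjustment set.

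A logarithmic gap remains between the two theorems. The bound $N^{-1/2}+d\ell/N$ is attainable in polynomial time (Remark C.3). The pilot used for the other branch and the selection step both use exhaustive search. We do not know whether the whole rate curve can be attained efficiently.

## Appendix A: Proof of Proposition 3.2

(a) Draw the entries of the regression independently and uniformly from $\{1/4,3/4\}$. At least half of its cells contain no observation, and the data carry no information about those entries.

(b) Fix an integer $k>3/\epsilon$. The probability that some stratum contains more than $k$ observations is at most $N^{k+1}/d^{3k}=o(1)$.

Let $b$ be uniform on $[1/8,1/4]$. By linear independence of monomials, there is a polynomial $\phi$ with $|\phi|\le1$ on this interval, $\mathbb E\phi(b)>0$, and $\mathbb E\{b^i\phi(b)\}=0$ for $1\le i\le k$. Independently in each stratum $x$, draw $b(x)$ and then a sign $\tau(x)$. The sign has mean $\phi(b(x))$ under one prior and mean zero under the other. Let $A$ be a fair coin, $\Pr(M\ne A\mid A,X)=b(X)$, and $Y=\tau(X)(A-M)$.

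The sign in a stratum is seen only if some observation there has $M\neq A$. For a stratum with at most $k$ observations, the likelihood of its $(A,M)$ values is then a polynomial in $b$ of degree at most $k$ with no constant term. So the two laws of the data are at total variation distance $o(1)$. Yet $\delta$ and $\zeta$ are the averages over strata of $\tau$ and $-\tau(1-2b)$. They converge to $\pm\mathbb E\phi(b)$ under the first prior and to zero under the second. □

## Appendix B: Proof of Theorem 5.1

### B.1 The construction

Regard the levels of $U$, $V$ and $W$ as three disjoint sets of vertices, and call an observation a *unit*. Given numbers $\alpha_{uw},\alpha_{uv}\in[-1/2,1/2]$, generate a unit at $(u,v,w)$ as follows. Draw independent signs $2A-1$ and $B$ with means $\alpha_{uw}$ and $\alpha_{uv}$. Let a fair coin decide whether $M=A$ or $M=1\{B=-1\}$. Then

$$\Pr(M=1\mid A,X)=\frac{1-\alpha_{uv}}4+\frac A2,$$

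so positivity holds. For $\varsigma=\pm1$,

$$\Pr(2A-1=\varsigma,\ M\ne A\mid X)=L_\varsigma/8,\qquad L_\varsigma=(1+\varsigma\alpha_{uw})(1+\varsigma\alpha_{uv})\ge1/4.\tag{3}$$

For the $N^{-1/2}$ bound, fix any $\alpha$ and let $Y$ be $A-M$ times an independent sign of mean $0$ or $N^{-1/2}/4$. The divergence between the two samples is at most $1/16$, and both effects differ by order $N^{-1/2}$. This proves the theorem for $d\le N^{2/3}$, so assume $d\ge N^{2/3}$.

Let $K$ be a large absolute constant, and set

$$r=\lceil KN/d\rceil,\qquad\kappa^2=1/(K\ell),\qquad\lambda=\kappa^2/\sqrt r.$$

Give each vertex $x$ an independent uniform vector $z_x\in\{\pm1\}^r$. Define

$$\chi_j^{xy}=z_{xj}z_{yj},\qquad G_{xy}=r^{-1/2}\sum_{j=1}^r\chi_j^{xy},\qquad\alpha_{xy}=[\kappa G_{xy}]_{1/2}.$$

With $G$ distributed as $G_{xy}$, put

$$h(g)=\mathbb E\cos G-\cos g,\qquad f(g)=\frac{h(g)}{1+\lambda g}\qquad(|g|\le\sqrt r).$$

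Since $|\lambda g|\le1/2$, we have $|f|\le4$, and $f'$ and $f''$ are bounded by absolute constants.

For $0\le\eta\le1/8$, draw signs $\tau(v,w)$, independently given $z$, with means $\eta f(G_{vw})$. Set $Y=\tau(V,W)(A-M)$. Each realization of $(z,\tau)$ defines a member of $\mathcal P_d$ with $\delta=\bar\tau$ and $\zeta=-\bar\tau/2$, where $\bar\tau$ is the average of the signs. Let $Q_\eta$ be the resulting mixture law of the data.

The denominator of $f$ is chosen to cancel the weight that (3) puts on a cell. The outcomes that are seen then behave like the centered function $h$, while the effects depend on $f$, which is not centered. Indeed, $h$ is even, so

$$\mathbb Ef(G)=\mathbb E\frac{h(G)}{1-\lambda^2G^2}=\lambda^2\,\mathbb E\{G^2h(G)\}+O(\lambda^4).$$

A standard normal variable $G_0$ has $\mathbb E\cos G_0=e^{-1/2}$ and $\mathbb E(G_0^2\cos G_0)=0$. By the central limit theorem and $\mathbb EG^4\le3$, we get $\mathbb E\{G^2h(G)\}\to e^{-1/2}$ as $r\to\infty$. Since $r\ge K$, for large $K$,

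$$\lambda^2/2\le\mathbb Ef(G)\le\lambda^2.\tag{4}$$

The variables $G_{vw}$ are pairwise independent, and hence so are the signs. Therefore

$$\mathbb E\bar\tau=\eta\,\mathbb Ef(G),\qquad\operatorname{Var}\bar\tau\le d^{-2}.\tag{5}$$

### B.2 Reduction to a prediction problem

Fix a unit $i$ and its position $(u,v,w)$. Let $\mathcal O$ consist of $(X,A,B)$ for all other units, together with the signs $\tau$ in their cells, except for the cell $(v,w)$. In this appendix, norms of random variables are taken under the construction with parameter $\eta$. We claim that

$$\mathrm{KL}(Q_\eta,Q_0)\le N\eta^2\max_\varsigma\big\|\mathbb E\{f(G_{vw})L_\varsigma\mid\mathcal O\}\big\|_2^2.\tag{6}$$

By symmetry, the right side does not depend on $i,u,v,w$.

To prove (6), first reveal $(X,A,M)$ for all units. Their law does not depend on $\eta$. Then reveal the outcomes in order. The outcome of unit $i$ is already determined unless $i$ is the first unit in its cell with $M\ne A$. In that case it reveals a sign that is fair under $Q_0$. Its contribution to the chain rule is at most the square of the sign's conditional mean under $Q_\eta$.

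On this event, everything revealed so far is a function of $\mathcal O$, $(X_i,A_i,M_i)$ and the other units' independent coins. By Jensen's inequality we may condition on all of these. By (3), the conditional mean becomes

$$\eta\,\frac{\mathbb E\{f(G_{vw})L_\varsigma\mid\mathcal O\}}{\mathbb E(L_\varsigma\mid\mathcal O)},\qquad \varsigma=2A_i-1.$$

Given $\mathcal O$, the event $\{2A_i-1=\varsigma,\ M_i\ne A_i\}$ has probability $\mathbb E(L_\varsigma\mid\mathcal O)/8$. Summing over $\varsigma$ and $i$, and using $L_\varsigma\ge1/4$, gives (6).

### B.3 Percolation in two coordinates

For $j\ne k$, let $\mathcal Z_{jk}$ contain all coordinates of all the vectors $z_x$ other than $j$ and $k$. Let $\Omega_{jk}$ be the $\mathcal Z_{jk}$-measurable event that every sum $\kappa G_{xy}$, with terms $j$ and $k$ removed, is at most $1/4$ in absolute value. Hoeffding's inequality gives

$$\Pr(\Omega_{jk}^c)\le Cd^2e^{-K\ell/32}\le N^{-20}.$$

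On $\Omega_{jk}$, no truncation occurs in $\alpha$.

A *character* is a product of signs from coordinates $j$ and $k$. For a character $\chi$, define

$$I(\chi)=\mathbb E\big[\mathbb E(\chi\mid\mathcal O,\mathcal Z_{jk})^2\mid\mathcal Z_{jk}\big].$$

**Lemma B.1.** *On $\Omega_{jk}$, for $e,e'\in\{uv,vw,uw\}$, we have $I(\chi_j^e)\le C/d$ and*

$$I(\chi_j^e\chi_k^{e'})\le C\begin{cases}d^{-2},&e\ne e',\\ d^{-2}+d^{-1}r^{-3},&e=e'=vw,\\ d^{-2}+d^{-1}r^{-2},&e=e'\in\{uv,uw\}.\end{cases}$$

*Proof.* Constants in this proof do not depend on $K$.

*Step 1: erasure channels.* Condition on $\mathcal Z_{jk}$ and on the positions of the units. Count each cell's $\tau$ once. The signs in $\mathcal O$ are then independent given $z$. Each such sign $Z$ belongs to a pair $xy$ and satisfies

$$\mathbb E(Z\mid z)=\beta_0+\sum_{l=1}^3\beta_l\xi_l\in[-\tfrac12,\tfrac12],\qquad(\xi_1,\xi_2,\xi_3)=(\chi_j^{xy},\chi_k^{xy},\chi_j^{xy}\chi_k^{xy}).$$

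Here $|\beta_1|,|\beta_2|\le Cr^{-1/2}$. For the signs $2A-1$ and $B$ we have $\beta_3=0$. For $\tau$ we have $|\beta_3|\le C/r$, because $f''$ is bounded.

Condition also on all observations other than $Z$. Observing $Z$ increases the expected squared posterior mean of $\chi$ by

$$\frac{\operatorname{Cov}(\chi,Z)^2}{\operatorname{Var}Z}\le4\sum_{l=1}^3\beta_l^2\operatorname{Cov}(\chi,\xi_l)^2,$$

using $\operatorname{Var}Z\ge3/4$ and the Cauchy–Schwarz inequality. Observing $\xi_l$ exactly increases it by at least $\operatorname{Cov}(\chi,\xi_l)^2$. Hence $I(\chi)$ can only increase if we replace $Z$ by a channel that reveals at most one of the $\xi_l$, choosing $\xi_l$ with any probability of at least $4\beta_l^2$.

Make these replacements one at a time. Then add $\tau$-channels for repeated cells other than $(v,w)$, which again can only increase $I(\chi)$. Each unit, at a uniform position $(U,V,W)$, now has the following independent channels:

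- one that reveals $\chi_j^{UW}$ or $\chi_k^{UW}$, each with probability $C/r$;
- one that reveals $\chi_j^{UV}$ or $\chi_k^{UV}$, each with probability $C/r$;
- unless $(V,W)=(v,w)$, one that reveals $\chi_j^{VW}$ or $\chi_k^{VW}$, each with probability $C/r$, or their product, with probability $C/r^2$.

In this experiment the posterior mean of $\chi$ is zero unless $\chi$ is a product of revealed characters. It remains to bound the probability of that event.

*Step 2: connected subgraphs.* Call a unit *active* if it reveals something. Form the bipartite graph that joins each active unit to its three vertices.

Consider a connected pattern with $n_1$ units, $b$ specified vertices, $n_2\le3n_1$ further vertices and $\gamma\in\{0,1\}$ cycles. It has $n_1+n_2+b-1+\gamma$ edges. Its expected number of copies is therefore at most

$$N^{n_1}(3d)^{n_2}(C/r)^{n_1}d^{-(n_1+n_2+b-1+\gamma)}\le(C/K)^{n_1}d^{-(b-1+\gamma)}.$$

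There are at most $C^{n_1}$ such patterns for $b\le3$, since they are unlabelled trees or unicyclic graphs on at most $4n_1$ nodes with at most three marks. Summing over $n_1$, with $K$ large, gives three bounds:

- two specified vertices are connected with probability at most $C/d$;
- three specified vertices are connected with probability at most $C/d^2$;
- two specified vertices share a component containing a cycle with probability at most $C/d^2$.

In any product of revealed characters, each unit contributes, in each coordinate, either nothing or a pair of its vertices. If the product's part in coordinate $j$ is $\chi_j^{xy}$, then $x$ and $y$ are the only vertices of odd degree among these pairs, so they are connected. The same holds in coordinate $k$. This proves the bound on $I(\chi_j^e)$ and the case $e\ne e'$.

*Step 3: a shared path.* Let $e=e'=xy$. At a cost of $C/d^2$, assume that the component of $x$ and $y$ is a tree. Both coordinates must then use its unique path from $x$ to $y$. Each unit on the path must supply $\chi_j^{x'y'}\chi_k^{x'y'}$, where $x'$ and $y'$ are its neighbors on the path.

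If neither neighbor is a $U$-vertex, this has probability at most $C/r^2$ given the unit's position. It is impossible when $x'y'=vw$, since the third channel is absent and the first two cannot supply it.

If one neighbor is a $U$-vertex, that vertex must appear in both coordinates. The first two channels must then fire in different coordinates. They supply different pairs, so the third channel must fire as well. This has probability at most $C/r^3$.

The expected number of suitable paths with $n_1$ units is thus at most

$$(3d)^{n_1-1}(CNd^{-2}r^{-2})^{n_1}\le d^{-1}r^{-n_1},$$

and paths containing a $U$-vertex gain a further factor $1/r$. For $e\in\{uv,uw\}$ the sum over $n_1$ is at most $C/(dr^2)$. For $e=vw$, the case $n_1=1$ is impossible and $n_1=2$ forces a $U$-vertex, so the sum is at most $C/(dr^3)$. □

### B.4 Completing the proof

Remove the truncation by setting

$$F=f(G_{vw})(1+\varsigma\kappa G_{uw})(1+\varsigma\kappa G_{uv}).$$

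Then $\|F\|_2\le C$ and $\|F\|_\infty\le Cr$. Also $F=f(G_{vw})L_\varsigma$ outside an event of probability at most $N^{-20}$.

Flipping all three signs in one coordinate leaves $F$ unchanged. Its Fourier expansion therefore consists of products $\prod_{j\in J}\chi_j^{e_j}$ with $e_j\in\{uv,vw,uw\}$. Grouping them by the two smallest elements of $J$ gives

$$F=\mathbb EF+\sum_{j,e}c^e\chi_j^e+\sum_{j<k}\sum_{e,e'}\chi_j^e\chi_k^{e'}\,\Phi_{jk}^{ee'},\tag{7}$$

where $\Phi_{jk}^{ee'}$ is the average of $F\chi_j^e\chi_k^{e'}$ over coordinates $1,\dots,k$. The terms are orthogonal, so $\sum\|\Phi_{jk}^{ee'}\|_2\le Cr$ by the Cauchy–Schwarz inequality. We need three further facts.

First, averaging over $z_u$ gives

$$\mathbb E(F\mid z_v,z_w)=f(G_{vw})(1+\lambda G_{vw})=h(G_{vw}).$$

Since $h$ is centered and even, $\mathbb EF=0$ and $c^{vw}=0$.

Second, write $f$ for $f(G_{vw})$. The identity $\mathbb Eh(G)=0$ reads $\mathbb Ef+\kappa^2\mathbb E(f\chi_j^{vw})=0$. Hence

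$$c^{uv}=c^{uw}=\varsigma\kappa r^{-1/2}\,\mathbb E\{f(1+\chi_j^{vw})\}=\varsigma\kappa r^{-1/2}(1-\kappa^{-2})\,\mathbb Ef.$$

By (4), this is at most $r^{-3/2}$ in absolute value.

Third, let $e\in\{uv,uw\}$. Averaging $F\chi_j^e\chi_k^e$ over $z_{uj}$ and $z_{uk}$ leaves $\kappa^2r^{-1}f\cdot(\chi_j^{vw}+\chi_k^{vw})$. Since $f'$ is bounded, averaging over the remaining signs in coordinates $j$ and $k$ gives $\|\Phi_{jk}^{ee}\|_\infty\le Cr^{-3/2}$.

If $\Phi$ is $\mathcal Z_{jk}$-measurable, Jensen's inequality gives

$$\|\mathbb E(\chi\Phi\mid\mathcal O)\|_2\le\|\Phi\sqrt{I(\chi)}\|_2.$$

Apply this and Lemma B.1 to each term of (7), using any $k\ne j$ for the linear terms. The exceptional events contribute at most $Cr^3N^{-10}$ in total, which is negligible. We obtain

$$\|\mathbb E(fL_\varsigma\mid\mathcal O)\|_2\le C\left[\frac1{\sqrt{rd}}+\sqrt r\Big(\frac1d+\frac1{r\sqrt d}\Big)+r\Big(\frac1d+\frac1{\sqrt{dr^3}}\Big)\right]\le C\Big(\frac1{\sqrt{rd}}+\frac rd\Big).$$

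The three summands in brackets come from the linear terms, the terms covered by the third fact, and all remaining terms. With $K$ now fixed, (6) yields

$$\mathrm{KL}(Q_\eta,Q_0)\le C\eta^2(1+N^3/d^4).$$

Take $\eta=c\min\{1,d^2/N^{3/2}\}$ with $c$ small. Pinsker's inequality bounds the total variation distance by $1/4$. By (4), the separation $\Delta=\eta\,\mathbb Ef$ has order

$$\ell^{-2}\min\{d/N,\ d^3/N^{5/2}\}.$$

Since $d\ge N^{2/3}$, we have $d\Delta\to\infty$. By (5), with probability $1-o(1)$, $\bar\tau$ is within $\Delta/4$ of $\Delta$ under one prior and within $\Delta/4$ of zero under the other. Comparing an estimator of $\bar\tau$ with $\Delta/2$ gives a test, whose two error probabilities sum to at least $3/4$. So under one of the priors the estimator errs by at least $\Delta/4$ with probability at least $1/3$. As $\delta=\bar\tau$ and $\zeta=-\bar\tau/2$, the theorem follows. □

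## Appendix C: Proof of Theorem 5.2

We may assume $d\ell\le c_0N$ for a small constant $c_0$, since otherwise the bound is trivial. We use the notation of Section 4.

**Lemma C.1.** *For a suitable $n=cN$, the data yield three Poisson copies of $\pi$, three of $p$ and one of $t$, all independent, except on an event of probability $O(1/N)$.*

*Proof.* Split the data into eight equal batches, and imagine each batch continued indefinitely.

For a copy of $\pi$, take $\mathrm{Poisson}(n)$ units. Count those with $A=a$ in each cell $(u,w)$, and multiply by $\nu$.

For a copy of $p$, form a stream by repeatedly drawing $u$ uniformly and taking the next unused unit with $(U,A)=(u,a)$. The stream is i.i.d. Because $V$ is independent of $(U,A)$, its entries have $(U,V)$ uniform, and $M=m$ with probability $p(U,V)$. Count these events over $\mathrm{Poisson}(n)$ entries and rescale.

For $t$, form such a stream from the seventh batch with $a'$ in place of $a$. Pair each of $\mathrm{Poisson}(n)$ units of the eighth batch with the next unused stream entry having the same $V$. In each cell $(v,w)$, count the units with $(A,M,Y)=(a,m,1)$ whose partner has $M=m$, and rescale.

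These constructions are exact for infinite batches. By Chernoff's bound, outside an event of probability $Cde^{-cn/d}$, each stream is read at most $4n$ times and each stratum of $(U,A)$ is asked for at most $8n/d$ units. On the same event, each stratum of a real batch holds at least $\omega N/(16d)$ units. Choose $n/N$ small, and then $c_0$ small. □

Put $\rho=d\ell/n\le1$.

**Lemma C.2.** *From one copy each of $\pi$ and $p$, one can construct $\hat q$ with entries in $[\omega^2,1]$ such that $\|\hat q-q\|_3\le C\sqrt\rho$ with probability $1-O(1/N)$.*

*Proof. Step 1: concentration.* For a Poisson copy $\tilde f$ and a fixed matrix $g$, Bernstein's inequality gives

$$|\langle\tilde f-f,g\rangle|\le\|g\|_2\sqrt{2x/n}+\|g\|_\infty x/n\tag{8}$$

with probability at least $1-2e^{-x}$.

We also use the matrix Bernstein inequality [Tropp, 2012, Theorem 1.6]. Let $Z_i$ be independent centered $d\times d$ matrices with $\|Z_i\|_{\rm op}\le b$. Suppose that $\sum\mathbb EZ_iZ_i^\top$ and $\sum\mathbb EZ_i^\top Z_i$, formed with matrix products, have spectral norm at most $\sigma^2$. Then

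$$\Pr\Big(\Big\|\sum Z_i\Big\|_{\rm op}\ge x\Big)\le2d\exp\Big\{-\frac{x^2/2}{\sigma^2+bx/3}\Big\}.$$

Writing Poisson variables as limits of Bernoulli sums, apply this with $b=\nu$ and $\sigma^2=d\nu$. It gives $\|\tilde\pi-\pi\|_{\rm op}\le Cd\sqrt\rho$ with probability $1-O(1/N)$.

Let $\hat\pi$ minimize $\|\tilde\pi-\hat\pi\|_{\rm op}$ over $[0,1]^{d\times d}$, and put $D=\tilde\pi-\hat\pi$. With probability $1-O(1/N)$,

$$\|D\|_{\rm op}\le Cd\sqrt\rho,\qquad\|p\circ\tilde\pi-q\|_\infty+\|(\tilde p-p)\circ\hat\pi\|_\infty\le C\sqrt\rho.\tag{9}$$

The second bound follows entry by entry from (8), with $x=3\ell$, $\|g\|_2\le\sqrt d$ and $\|g\|_\infty\le d$.

*Step 2: test sets.* Let $\mathcal Q=\{p'\circ\pi':p',\pi'\in[\omega,1]^{d\times d}\}$. We cover $\mathcal Q$ by Maurey's sampling argument. For $\epsilon\le1$, draw $k=\lceil2\ell/\epsilon^2\rceil$ independent uniform indices $u$. For each draw, round the entries of $p'(u,\cdot)$ and $\pi'(u,\cdot)$ independently and without bias to $\{0,1\}$. By Hoeffding's inequality, the average of the $k$ outer products is uniformly within $\epsilon$ of $p'\circ\pi'$ with positive probability. Thus $\mathcal Q$ has an $\epsilon$-net $\mathcal N_\epsilon$ in the supremum norm, of size at most $4^{dk}$.

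Let $\mathcal H_\epsilon$ consist of the sets of cells $\{f-f'>5\epsilon\}$ with $f,f'\in\mathcal N_\epsilon$. Then $\log\#\mathcal H_\epsilon\le Cd\ell/\epsilon^2$. Write $|H|$ for the fraction of cells in $H$.

*Step 3: truncated tests.* For $H\in\mathcal H_\epsilon$, put

$$g_H(u,v)=\frac1d\sum_w1_H(v,w)D(u,w).$$

Then $\langle p,g_H\rangle=\langle p\circ D,1_H\rangle$, and (9) gives $\|g_H\|_2^2\le C\rho|H|$. For a large constant $K_1$, define

$$g_H^*=[g_H]_{K_1\rho/\epsilon},\qquad S_\epsilon(H)=\langle\tilde p\circ\hat\pi,1_H\rangle+\langle\tilde p,g_H^*\rangle.$$

The difference $S_\epsilon(H)-\langle q,1_H\rangle$ equals

$$\big\langle(\tilde p-p)\circ\hat\pi+p\circ\tilde\pi-q,\,1_H\big\rangle+\langle p,g_H^*-g_H\rangle+\langle\tilde p-p,g_H^*\rangle.$$

In absolute value, the first term is at most $C\sqrt\rho\,|H|$ by (9). The second is at most $\|g_H\|_2^2\,\epsilon/(K_1\rho)\le C\epsilon|H|/K_1$. For the third, condition on $\tilde\pi$ and use (8) with $x=Cd\ell/\epsilon^2$. This gives the bound

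$$C\rho\sqrt{|H|}/\epsilon+CK_1\rho^2/\epsilon^3\le\epsilon|H|/3+C_1\rho^2/\epsilon^3.$$

Fix $K_1$ large and take a union bound. With probability $1-O(1/N)$,

$$|S_\epsilon(H)-\langle q,1_H\rangle|\le\epsilon|H|+C_1\rho^2/\epsilon^3\tag{10}$$

for all dyadic $\epsilon\in[K_1\sqrt\rho,1]$ and all $H\in\mathcal H_\epsilon$.

*Step 4: the pilot.* Choose $\hat q\in\mathcal Q$ to satisfy all the inequalities (10) in place of $q$, or arbitrarily in $\mathcal Q$ if this is impossible. Suppose that (10) holds. Let $f,f'\in\mathcal N_\epsilon$ approximate $\hat q$ and $q$, and let $H=\{f-f'>5\epsilon\}$. This set contains $\{\hat q-q>7\epsilon\}$, and $\hat q-q>3\epsilon$ on it. Hence

$$3\epsilon|H|\le\langle\hat q-q,1_H\rangle\le2\epsilon|H|+2C_1\rho^2/\epsilon^3.$$

The same argument applies to $q-\hat q$. So the fraction of cells with $|\hat q-q|>7\epsilon$ is at most $4C_1\rho^2/\epsilon^4$. Summing over the dyadic scales gives

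$$\|\hat q-q\|_3^3\le C\rho^{3/2}+C\sum_\epsilon\rho^2/\epsilon\le C\rho^{3/2}.\qquad\square$$

*Proof of Theorem 5.2.* Condition on a pilot that satisfies the bound of Lemma C.2. Summing the geometric series in (2) gives

$$|\mathbb E\hat\psi_k-\psi|=\big|\langle t/q,(1-q/\hat q)^{k+1}\rangle\big|\le C\rho^{(k+1)/2},\qquad k=1,2.$$

Each entry of $\tilde q_i$ has variance at most $v_0=(\nu^2+2\nu)/d$. Distinct entries in one row or column have covariance between $0$ and $\nu/d\le1$. Entries sharing neither a row nor a column are independent.

The $j$th term of (2) is an average over $d^2$ cells of products of independent factors with bounded means. Each product has variance at most

$$C\{(1+\nu)(1+v_0)^j-1\}\le C\nu(1+\nu^2/d)^j.$$

For $\nu\le1$ this inequality uses $v_0\le3\nu$, and for $\nu>1$ it uses $\nu/d\le1$. Products in the same row or column have covariance at most $C\nu/d$, and all other pairs are independent. Therefore

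$$\operatorname{Var}\hat\psi_k\le Cd^{-4}\{d^2\nu(1+\nu^2/d)^k+d^2\nu\}\le\frac Cn\Big(1+\frac{d^3}{n^2}\Big)^k.$$

The mean absolute error is thus at most $C(n^{-1/2}+\rho)$ for $k=1$, and at most $C(n^{-1/2}+\rho^{3/2}+d^3/n^{5/2})$ for $k=2$. After truncation, the exceptional events add $O(1/N)$. Choosing the better $k$ and combining the terms of (1) completes the proof. □

**Remark C.3.** For $k=1$, only the bound $\|\hat q-q\|_2\le C\sqrt\rho$ is needed. The matrix $\tilde p\circ\hat\pi$, truncated to $[\omega^2,1]$, satisfies it. This follows from (9) and $\|p\circ(\hat\pi-\pi)\|_2\le\|\hat\pi-\pi\|_{\rm op}/d\le C\sqrt\rho$. It suffices to solve the convex program for $\hat\pi$ to accuracy $d\sqrt\rho$, so this estimator runs in polynomial time.

## Appendix D: Proof of Corollary 5.3

Let $T_A$ and $T_M$ be the coordinate sets of $(U,W)$ and $(U,V)$. Together they determine the three blocks. Define

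$$J_1(T)=\mathbb E\{\mathbb E(A\mid X_T)^2\},\qquad J_2(T)=\mathbb E\{(1-A)\,\mathbb E(M\mid A=0,X_T)^2\}.$$

By the Pythagorean identity and the signal condition, $T_A$ maximizes $J_1$ among sets of size $2s$, with margin at least $\ell^{-2}$. Likewise, $T_M$ maximizes $J_2$ among sets of size $2s$ with $|T\cap T_A|=s$, with margin at least $\omega\ell^{-2}$.

Both scores have the form $\langle g^2,1/b\rangle$ over the $d^2$ values of $X_T$. For $J_1$, take $g=\mathbb E(A\mid X_T)$ and $b=1$. For $J_2$, take $g=\mathbb E\{M(1-A)\mid X_T\}$ and $b=\Pr(A=0\mid X_{T\cap T_A})$, which has only $d$ cells.

Estimate the score by $\langle\tilde g_1\tilde g_2,1/\hat b\rangle$, where $\tilde g_1,\tilde g_2$ are independent Poisson copies at intensity $n\ge d$. For $J_1$, set $\hat b=1$. For $J_2$, let $\hat b$ consist of cell averages from $n$ further units, truncated to $[\omega,1]$. The mean squared error is at most $C(d/n+d^2/n^2)$.

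With $n=Cd\ell^4$, one batch of $5n$ units therefore estimates any given score to within $\omega\ell^{-2}/3$ with probability at least $0.9$. Take medians over $C(s\log P+\ell)$ batches and a union bound over at most $P^{2s}$ sets. Doing this first for $J_1$, and then for $J_2$ with fresh data, recovers both sets with probability at least $1-1/N$. The procedure uses at most $Cd\ell^5\log P\le N/2$ units. Theorem 5.2 applies to the remaining half.

For the lower bound, fix the blocks and let the other coordinates be independent noise. In the $N^{-1/2}$ construction, take each $\alpha$ to be half the $\pm1$ parity of its $2s$ bits. This satisfies the signal condition.

In the main construction, each squared distance in the signal condition is a constant multiple of an average of $d^2/2$ terms $(\alpha_{xy}-\alpha_{x'y})^2$. Each term is at most one, has mean at least $\kappa^2$, and is independent of all but $O(d)$ of the others. By Chebyshev's inequality, all $4s$ distances exceed $c\kappa^2\ge\ell^{-2}$ with probability $1-O(s\ell^2/d)=1-o(1)$. Both priors thus give probability $1-o(1)$ to $\mathcal P^{\rm sel}_{d,P}$, and the testing argument of Appendix B.4 applies. □
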